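# Completeness from Soundness: Safe First Passage in Zeroth-Order Querying via One Inner-Product Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order optimization must decide when a gradient estimate has received enough queries. The ZoAQ controller of Feng and Shu stops once the cosine between the estimate and the momentum reaches a threshold. Their main theorem shows that this rule stops by a sufficient local budget and yields a descent direction. Its proof treats the soundness and completeness of the test separately, using spherical geometry for each. We give a simpler proof with the same hypotheses and constants. Soundness follows by splitting one inner product into three terms, and completeness is soundness applied to one auxiliary vector. The argument uses no angles and solves no inequality for the admissible error. We also derive the underlying concentration event directly, without a covering net.

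## 1 Introduction

Zeroth-order methods build gradient estimates from function values along random directions (Nesterov & Spokoiny, 2017). More directions give a better estimate at a higher cost. ZoAQ (Feng & Shu, 2026) chooses their number online: it averages stored and fresh responses, and keeps querying until this average agrees in direction with an exponential moving average (EMA) of earlier estimates.

The main guarantee for this rule is the safe first-passage theorem (Feng & Shu, 2026, Theorem 5.3), which rests on two properties of the test. *Soundness* says that a passing estimate is aligned with the gradient. *Completeness* says that an accurate estimate passes. For each property, the original proof converts relative errors into angles, applies the spherical triangle inequality, and converts back. Completeness then requires solving an inequality with radicals for the error level.

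Only one of these arguments is needed. Let $g$ be the estimate, $m$ the momentum, and $\tau$ the threshold, and consider

$$
w=\frac{m}{\|m\|}-\tau\frac{g}{\|g\|}.
$$

The estimate passes exactly when $\langle w,g\rangle\ge0$. Meanwhile, $w$ itself always passes at the complementary threshold $\sqrt{1-\tau^2}$. Soundness therefore bounds its inner product with the gradient from below, and this bound is precisely the error that $g$ can afford.

This paper makes three contributions:

- We prove soundness by a three-term identity and deduce completeness from it, keeping both constants.
- We recover the full first-passage theorem, together with its descent and query-count consequences.
- We prove the supporting estimates under both of the original noise models, using only elementary inequalities. No result of Feng and Shu is assumed.

## 2 Related Work and Positioning

**Adaptive sampling tests.** Sample sizes can be controlled through the relative error of a gradient estimate (Byrd et al., 2012), its inner product with the gradient (Bollapragada et al., 2018), or its angle with the gradient (Bahamou & Goldfarb, 2019). Feng and Shu (2026) test against momentum while reusing past queries. The controller, the theorem, and its constants are theirs, and theirs is the only earlier proof we know. Our staleness, second-moment, tracking, stopping, and descent steps follow their arguments.

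**Angle inequalities and circular cones.** The triangle inequality for angles in an inner-product space is attributed to Krein. Castano et al. (2014) review its history and its proof by Gram matrices, and Schubert (2021) uses its cosine form. Substituting that form into the original proof would remove the trigonometric notation, but would leave two separate arguments and the inversion for the error level. Our reduction instead reflects the classical fact that circular cones with complementary apertures are dual. Zhou and Chen (2013) study these cones, and Hayashi (2026, Lemma B.3) uses their duality to certify finite-difference updates. We need no duality theorem because $w$ is explicit.

**Vector concentration.** Norm bounds for martingales are often obtained from a scalar inequality and a net of the sphere, as in the original analysis. An alternative is to average over directions (Catoni & Giulini, 2018). We borrow the choice of a uniform distribution on a small ball inside the unit ball from Chugg et al. (2025). In our setting, Jensen's inequality suffices to apply it.

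## 3 Problem Setup

### 3.1 Stored Responses and Candidate Estimates

Let $F_\mu(\theta)=\mathbb E\,F(\theta+\mu u)$, where $u\sim\mathcal N(0,I_d)$, and write $h_t=\nabla F_\mu(\theta_t)$. The gradient of $F_\mu$ is $L$-Lipschitz on a region containing the iterates and the segments between consecutive iterates.

Records are numbered in order of acquisition. Record $j$ is acquired at step $a_j$ along a Gaussian direction $u_j$. Its contribution and noise are

$$
X_j=\frac{F(\theta_{a_j}+\mu u_j)-F(\theta_{a_j}-\mu u_j)}{2\mu}\,u_j,
\qquad
\xi_j=X_j-h_{a_j}.
$$

Budgets lie in a finite grid $\mathcal K$ of positive integers with largest element $K_{\max}$. At step $t$, the window $J_t(K)$ consists of the indices in a fixed-capacity first-in, first-out buffer, followed by the next $K$ indices. It is therefore an interval. Define

$$
n_t(K)=|J_t(K)|,\qquad
g_t(K)=\frac1{n_t(K)}\sum_{j\in J_t(K)}X_j,\qquad
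A_t(K)=\sum_{j\in J_t(K)}\|\theta_t-\theta_{a_j}\|.
$$

Fresh records contribute zero to $A_t(K)$, so $n_t(K)$ and $A_t(K)$ are defined even for budgets that the search does not reach.

### 3.2 The Accept-or-Expand Rule

The controller inspects $\mathcal K$ in increasing order. A candidate *passes* if it is nonzero and $\cos(g_t(K),m_{t-1})\ge\tau_{t-1}$. The accepted budget $K_t$ is the first that passes, with fallback to $K_{\max}$ if none does. Writing $g_t=g_t(K_t)$, the EMA is

$$
m_0=0,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad 0\le\beta<1.
$$

When the EMA is very small, ZoAQ takes a warm-start step without testing. As in the original theorem, the guarantees concern steps at which the test is active. The *normalized update* is $\theta_{t+1}=\theta_t-\alpha_tg_t/\|g_t\|$ with $\alpha_t>0$.

## 4 Theory: Candidate Error, Gate Inequality, and First Passage

This section states the results in the order in which they are used. Appendix A specifies the noise models, and Appendices B–D contain the proofs. The new argument is in Appendix C.2.

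### 4.1 One Event Controls Every Candidate

Given a horizon $T$ and radii $q_t(K)$, let $\mathcal E$ be the event that every candidate inspected up to step $T$ satisfies

$$
\Big\|\sum_{j\in J_t(K)}\xi_j\Big\|\le n_t(K)\,q_t(K).
$$

**Lemma 4.1 (Simultaneous Candidate Error).** *On $\mathcal E$, every inspected candidate satisfies*

$$
\|g_t(K)-h_t\|\le e_t(K)\triangleq q_t(K)+\frac{LA_t(K)}{n_t(K)}.\tag{1}
$$

*Under either noise model of Appendix A, the corresponding radii in Eq. (6) give $\Pr(\mathcal E)\ge1-\delta$.*

Everything after this lemma is deterministic and uses $\mathcal E$ only through Eq. (1). The later results thus hold for any choice of radii.

### 4.2 Soundness Implies Completeness

For $t\ge2$, the debiased EMA is a convex combination of accepted estimates:

$$
\widetilde m_{t-1}=\frac{m_{t-1}}{1-\beta^{t-1}}=\sum_{r=1}^{t-1}\omega_{r,t}\,g_r,
\qquad
\omega_{r,t}=\frac{(1-\beta)\beta^{t-1-r}}{1-\beta^{t-1}}.
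$$

It gives the same cosines as $m_{t-1}$. Let $\varepsilon_r$ be any bounds on $\|g_r-h_r\|$. On $\mathcal E$, one may take $\varepsilon_r=e_r(K_r)$. For $h_t\ne0$, Appendix C.1 shows that

$$
\|\widetilde m_{t-1}-h_t\|\le\kappa_t\|h_t\|,
\qquad
\kappa_t\triangleq\frac1{\|h_t\|}\sum_{r=1}^{t-1}\omega_{r,t}\Big(\varepsilon_r+L\sum_{s=r}^{t-1}\|\theta_{s+1}-\theta_s\|\Big).\tag{2}
$$

The two constants of Feng and Shu are

$$
\Delta(\tau,\kappa)=\tau\sqrt{1-\kappa^2}-\kappa\sqrt{1-\tau^2},
\qquad
\eta_\star(\tau,\kappa)=\sqrt{1-\tau^2}\sqrt{1-\kappa^2}-\tau\kappa.
$$

For $\tau\in[0,1]$, they are values of a single function:

$$
\eta_\star(\tau,\kappa)=\Delta\big(\sqrt{1-\tau^2},\kappa\big).\tag{3}
$$

**Lemma 4.2 (Gate Inequality).** *Let $h\ne0$ and $\|m-h\|\le\kappa\|h\|$, where $0\le\kappa<1$. For all $g\ne0$ and $\tau\in[0,1]$:*

1. *(Soundness) If $\cos(g,m)\ge\tau$, then $\cos(g,h)\ge\Delta(\tau,\kappa)$.*
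2. *(Completeness) If $\|g-h\|\le\eta_\star(\tau,\kappa)\|h\|$, then $\cos(g,m)\ge\tau$.*

The main theorem involves only positive thresholds. Appendix E treats negative ones for comparison with the original gate statement.

### 4.3 Safe First Passage and Descent

Fix a step $2\le t\le T$ with an active test and $h_t\ne0$. Assume the tracking and threshold conditions

$$
\kappa_t\le\bar\kappa<\underline\tau\le\tau_{t-1}\le\overline\tau<\sqrt{1-\bar\kappa^2},\tag{4}
$$

which force $\bar\kappa<1/\sqrt2$. Set

$$
\underline\Delta=\Delta(\underline\tau,\bar\kappa),\qquad
\underline\eta=\eta_\star(\overline\tau,\bar\kappa),\qquad
K_t^{\rm suf}=\min\{K\in\mathcal K:e_t(K)\le\underline\eta\|h_t\|\},
$$

with $\min\emptyset=\infty$.

**Theorem 4.3 (Safe First Passage; Feng & Shu, 2026, Theorem 5.3).** *On $\mathcal E$, suppose that Eq. (4) holds and $K_t^{\rm suf}\le K_{\max}$. Then the search ends with a pass, so fallback does not occur, and*

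$$
K_t\le K_t^{\rm suf},\qquad \cos(g_t,h_t)\ge\underline\Delta>0.
$$

*The normalized update satisfies*

$$
F_\mu(\theta_{t+1})-F_\mu(\theta_t)\le-\alpha_t\underline\Delta\|h_t\|+\frac{L\alpha_t^2}{2}.\tag{5}
$$

Applying the theorem at consecutive steps gives their Theorem E.3 and Corollary E.4.

**Corollary 4.4 (Cost Before Stationarity).** *On $\mathcal E$, consider $n$ consecutive normalized steps, starting at $t_1$, with an active test. Suppose each satisfies Eq. (4) with common constants, and*

$$
\|h_t\|\ge\epsilon>0,\qquad e_t(K_{\max})\le\underline\eta\epsilon,\qquad \alpha_t\le\underline\Delta\epsilon/L.
$$

*Then each step lowers $F_\mu$ by at least $\alpha_t\underline\Delta\epsilon/2$, and $\sum_tK_t\le\sum_tK_t^{\rm suf}\le nK_{\max}$. If also $\alpha_t=c\epsilon$ and $F_\mu\ge F_\star$, then*

$$
n\le\frac{2\,(F_\mu(\theta_{t_1})-F_\star)}{c\,\underline\Delta\,\epsilon^2}.
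$$

## 5 Comparison: What Each Proof Requires

The table lists the steps at which the two proofs differ.

| Step | Feng and Shu (2026) | This paper |
|---|---|---|
| Relative error to alignment | Tangent ray to a ball, expressed through $\arcsin$ | Expanding a square, Eq. (8) |
| Soundness | Spherical triangle inequality and cosine addition | Three-term identity, Eq. (10) |
| Completeness | Second spherical argument, then solving for the error level | Soundness applied to $w$, Eq. (11) |
| Uniform constants | Monotonicity of $\Delta$ and $\eta_\star$ in both variables | Lemma applied directly at the uniform bounds |
| Exponential tails | Scalar martingale Bernstein inequality and a $5^d$-point net | Jensen's and Markov's inequalities |

The principal saving is in the second and third rows. The spherical triangle inequality, which the original proof quotes, is no longer an input, and completeness needs no geometry of its own. The reduction also explains why the two constants are related by Eq. (3).

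## 6 Conclusion

Safe first passage follows from one lower bound on inner products with the gradient. Applied to the accepted estimate, the bound certifies the direction of the update. Applied to the auxiliary vector $w$, it certifies that the search stops by the sufficient budget.

## A Noise Assumptions and Radii

Let $\mathcal F_j$ be the information available after record $j$. The two noise models are those of Feng and Shu. Their parameters $\sigma_j,\nu_j,b_j$ are nonnegative and $\mathcal F_{j-1}$-measurable. For records not acquired by step $T$, we set the noise and these parameters to zero.

**Assumption A.1 (Second Moments).** *$\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$ and $\mathbb E[\|\xi_j\|^2\mid\mathcal F_{j-1}]\le\sigma_j^2$.*

**Assumption A.2 (Bernstein Tails).** *For every unit vector $v$ and every $\lambda$ with $b_j|\lambda|<1$,*

$$
\mathbb E\big[e^{\lambda\langle v,\xi_j\rangle}\mid\mathcal F_{j-1}\big]\le\exp\frac{\lambda^2\nu_j^2}{2(1-b_j|\lambda|)}.
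$$

Fix $\delta\in(0,1)$. Let $\mathfrak I$ be a deterministic family of $M$ intervals containing every possible window up to step $T$. With $N=TK_{\max}$, one can take $M\le N(N+1)/2$. For $I\in\mathfrak I$, let $V_I$, $W_I$, and $B_I$ be positive deterministic bounds on $\sum_{j\in I}\sigma_j^2$, $\sum_{j\in I}\nu_j^2$, and $\max_{j\in I}b_j$, as required by the model.

Put $\Lambda=d\log2+\log(M/\delta)$. For $I=J_t(K)$, the radii under Assumptions A.1 and A.2 are, respectively,

$$
q_t(K)=\frac1{|I|}\sqrt{\frac{MV_I}{\delta}}
\qquad\text{and}\qquad
q_t(K)=\frac{2\sqrt{2W_I\Lambda}+2B_I\Lambda}{|I|}.\tag{6}
$$

The first is the original second-moment radius. The second is at most the original Bernstein radius with its unspecified universal constant set to $2\sqrt2$.

## B Candidate Error

**Proof of Lemma 4.1.** Average the identity $X_j-h_t=\xi_j+(h_{a_j}-h_t)$ over the window. Since $\|h_{a_j}-h_t\|\le L\|\theta_t-\theta_{a_j}\|$, this gives Eq. (1).

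For the probability, fix $I\in\mathfrak I$ and let $S=\sum_{j\in I}\xi_j$. By a union bound, it suffices to show that $\|S\|/|I|$ exceeds its radius with probability at most $\delta/M$.

Under Assumption A.1, the increments are orthogonal in $L^2$. Hence $\mathbb E\|S\|^2\le V_I$, and Markov's inequality gives the claim.

Under Assumption A.2, let $0<\lambda<1/B_I$ and $\psi=\lambda^2/(2(1-B_I\lambda))$. For $\|v\|\le1$, each factor $\exp(\lambda\langle v,\xi_j\rangle-\psi\nu_j^2)$ with $j\in I$ has conditional mean at most one. Therefore $\mathbb E\,e^{\lambda\langle v,S\rangle}\le e^{\psi W_I}$.

Now draw $v$ independently and uniformly from the unit ball. For $S\ne0$, the ball of radius $1/2$ centered at $S/(2\|S\|)$ lies inside the unit ball and has probability $2^{-d}$. Jensen's inequality on this smaller ball gives $\mathbb E_v\,e^{\lambda\langle v,S\rangle}\ge2^{-d}e^{\lambda\|S\|/2}$, which also holds for $S=0$. Taking expectations,

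$$
\mathbb E\,e^{\lambda\|S\|/2}\le2^de^{\psi W_I}.\tag{7}
$$

By Markov's inequality, with probability at least $1-\delta/M$,

$$
\|S\|\le\frac{2(\psi W_I+\Lambda)}{\lambda}=\frac{W_I}{1/\lambda-B_I}+\frac{2\Lambda}{\lambda}.
$$

The choice $1/\lambda=B_I+\sqrt{W_I/(2\Lambda)}$ makes the right side $2\sqrt{2W_I\Lambda}+2B_I\Lambda$. ∎

**Remark (Indexing of the bounds).** Feng and Shu label their deterministic bounds by $(t,K)$ and apply them to fixed intervals, which is the reading used above. If the bounds hold only on the realized window $J_t(K)$, the lemma remains valid with their explicit count $M=N(N+1)/2$.

To see this, take the union over triples $(t,K,I)$. Given $(t,K)$, the window is determined by its last index, which is at most $(t-1)K_{\max}+K$. There are thus at most $1+\dots+N$ triples. For each triple, replace $\xi_j$ by zero from the first $j\in I$ at which a running sum or maximum of the parameters exceeds its bound. This change is predictable, so the proof applies, and it alters nothing when $I=J_t(K)$.

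## C Momentum Tracking and the Gate Inequality

### C.1 Tracking

For $r<t$, the triangle inequality and smoothness give

$$
\|g_r-h_t\|\le\varepsilon_r+L\sum_{s=r}^{t-1}\|\theta_{s+1}-\theta_s\|.
$$

Averaging with the weights $\omega_{r,t}$ proves Eq. (2). ∎

### C.2 One Inequality Used Twice

**Proof of Lemma 4.2.** We start with a standard observation. If $\|x-y\|\le\rho\|y\|$ with $\rho\in[0,1]$, expanding the square gives

$$
\langle x,y\rangle\ge\tfrac12\big(\|x\|^2+(1-\rho^2)\|y\|^2\big)\ge\sqrt{1-\rho^2}\,\|x\|\|y\|.\tag{8}
$$

Scale all vectors so that $\|h\|=1$. Since $\kappa<1$, we have $m\ne0$. Write $\hat m=m/\|m\|$. By Eq. (8), $\langle\hat m,h\rangle\ge\sqrt{1-\kappa^2}$.

*Soundness.* We show that, for every $x$ and every $\gamma\in[0,1]$,

$$
\langle x,\hat m\rangle\ge\gamma\|x\|
\quad\Longrightarrow\quad
\langle x,h\rangle\ge\Delta(\gamma,\kappa)\|x\|.\tag{9}
$$

By homogeneity, take $\|x\|=1$. The vector $z=x-\gamma\hat m$ satisfies $\langle z,m\rangle\ge0$ and $\|z\|^2=1-2\gamma\langle x,\hat m\rangle+\gamma^2\le1-\gamma^2$. Hence, by Cauchy–Schwarz,

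$$
\langle x,h\rangle=\gamma\langle\hat m,h\rangle+\langle z,m\rangle+\langle z,h-m\rangle
\ge\gamma\sqrt{1-\kappa^2}+0-\kappa\sqrt{1-\gamma^2}.\tag{10}
$$

This proves Eq. (9), and part 1 is the case $x=g$, $\gamma=\tau$.

*Completeness.* Let $w=\hat m-\tau g/\|g\|$. Since $\|w-\hat m\|=\tau$, Eq. (8) gives $\langle w,\hat m\rangle\ge\sqrt{1-\tau^2}\,\|w\|$. Eqs. (9) and (3) then give $\langle w,h\rangle\ge\eta_\star(\tau,\kappa)\|w\|$. Therefore

$$
\|g\|\big(\cos(g,m)-\tau\big)=\langle w,h\rangle+\langle w,g-h\rangle
\ge\|w\|\big(\eta_\star(\tau,\kappa)-\|g-h\|\big)\ge0.\tag{11}
$$

This proves part 2. ∎

## D First Passage, Descent, and Query Cost

**Proof of Theorem 4.3.** By Eqs. (2) and (4), Lemma 4.2 applies with $m=\widetilde m_{t-1}$, $h=h_t$, and $\kappa=\bar\kappa$.

Unless an earlier candidate passes, the search inspects $K_t^{\rm suf}$. By Eq. (1), that candidate lies within $\underline\eta\|h_t\|$ of $h_t$. It is nonzero because $\underline\eta\le\sqrt{1-\overline\tau^2}<1$. Completeness at $\overline\tau$ shows that its score is at least $\overline\tau\ge\tau_{t-1}$. The search therefore ends with a pass at some $K_t\le K_t^{\rm suf}$.

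The accepted score is at least $\tau_{t-1}\ge\underline\tau$, so soundness at $\underline\tau$ gives $\cos(g_t,h_t)\ge\underline\Delta$. This constant is positive because $\underline\tau>\bar\kappa\ge0$ and $\sqrt{1-\bar\kappa^2}>\sqrt{1-\underline\tau^2}$.

Finally, with $\hat g=g_t/\|g_t\|$, smoothness gives

$$
F_\mu(\theta_{t+1})-F_\mu(\theta_t)
=-\int_0^{\alpha_t}\langle\nabla F_\mu(\theta_t-s\hat g),\hat g\rangle\,ds
\le\int_0^{\alpha_t}\big(Ls-\underline\Delta\|h_t\|\big)\,ds,
$$

which is Eq. (5). ∎

**Proof of Corollary 4.4.** The condition on $e_t(K_{\max})$ gives $K_t^{\rm suf}\le K_{\max}$, so Theorem 4.3 applies at every step. Since $\|h_t\|\ge\epsilon$ and $L\alpha_t\le\underline\Delta\epsilon$, the right side of Eq. (5) is at most $-\alpha_t\underline\Delta\epsilon/2$. Summing the budget bounds and the decreases gives the remaining claims. ∎

## E Scope and Limitations

**Hypotheses.** Like the original theorem, Theorem 4.3 assumes the tracking, threshold, and cap conditions. We do not show that a given run satisfies them, and the descent bound concerns normalized updates only.

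**Negative thresholds.** The auxiliary gate theorem of Feng and Shu (2026, Theorem 5.2) does not restrict the sign of $\tau$. Negative thresholds are not needed above, but they also follow from Lemma 4.2 wherever the statement is true. Take $\|h\|=1$, omit the argument $\kappa$, and let $\tau=-\gamma$ with $\gamma\in(0,1]$. Direct expansion gives $\Delta(s)^2+\eta_\star(-s)^2=1$ for $s\in[-1,1]$.

*Completeness holds for every $\gamma$.* If $\|g-h\|\le\eta_\star(-\gamma)$, Eq. (8) gives $\cos(g,h)\ge|\Delta(\gamma)|$. If $g$ failed the test, then $\gamma'=\cos(-g,m)$ would exceed $\gamma$. Since $\Delta$ is strictly increasing on $[0,1]$, soundness for $-g$ would give $\cos(g,h)\le-\Delta(\gamma')<-\Delta(\gamma)$, a contradiction.

*Soundness holds for $\gamma\le\sqrt{1-\kappa^2}$.* In this range $\eta_\star(\gamma)\ge0$. Suppose $\cos(g,h)<\Delta(-\gamma)$, which is negative. The projection $p$ of $h$ onto the line through $g$ is then a negative multiple of $g$, and $\|p-h\|<\eta_\star(\gamma)$. This forces $\gamma<1$, and by continuity $\|p-h\|\le\eta_\star(\gamma')$ for some $\gamma'\in(\gamma,1)$. Completeness for $p$ gives $\cos(g,m)\le-\gamma'<\tau$, so $g$ fails the test.

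*Soundness can fail for $\gamma>\sqrt{1-\kappa^2}$.* Take a unit vector $v\perp h$, and let $m=(1-\kappa^2)h+\kappa\sqrt{1-\kappa^2}\,v$ and $g=-h$. Then $\|m-h\|=\kappa$ and $\cos(g,m)=-\sqrt{1-\kappa^2}>\tau$. However, $\cos(g,h)=-1<\Delta(\tau)$ because $\eta_\star(\gamma)\ne0$. The original soundness statement therefore needs $\tau\ge-\sqrt{1-\kappa^2}$, a condition that always holds under Eq. (4).
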